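# The limiting error of the Laplace approximation for elliptic diffusions with hidden volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Some coordinates of a smooth, non-explosive, elliptic diffusion are observed at $n$ equidistant times in a fixed interval. The other coordinates are hidden, and parametrize the instantaneous covariance of the observed ones by an injective immersion. We compare the exact likelihood with the Laplace approximation of the Euler likelihood, integrating over the hidden noise and seeking the mode in a ball that contains the hidden path. We show that the logarithm of their ratio is bounded in probability, and we determine it up to a vanishing error. It consists of the time integral of an anharmonic correction to a ground state energy, and of skewness terms due to the discretization. Neither small noise nor reducibility is assumed. An explicit factor computed from the data therefore makes the Laplace approximation asymptotically exact. In the log-normal stochastic volatility model without leverage the ratio converges to $\exp(\kappa^2T/144)$, where $\kappa$ is the volatility of the log variance. For smooth compact families in which the covariance map is known, the corrected and the exact posterior of the parameter merge in total variation, in probability under the prior model.

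*Key words:* stochastic differential equation, partial observation, stochastic volatility, Laplace approximation, high frequency asymptotics, Riccati equation

*2020 MSC:* 62M05, 60H10, 41A60, 62F15

## 1 Introduction

Diffusions with unobserved coordinates are common in finance and in the natural sciences. The best known example is a price whose volatility is itself random. We consider a process $S=(X,V)$ in $\mathbb R^d\times\mathbb R^r$, started at a known point $s_0=(x_0,v_0)$ and driven by independent Brownian motions $B$ and $W$:

$$dX=\mu(S)\,dt+\sigma(S)\,dB,\qquad dV=b(S)\,dt+\beta(S)\,dX+\tau(S)\,dW. \tag{1}$$

Every elliptic diffusion has such a representation. Put $\Sigma=\sigma\sigma^\top$ and $a=\tau\tau^\top$. Let $T>0$ be fixed, let $\Delta=T/n$ and $\epsilon=\Delta^{1/2}$, and write $S_j=(X_j,V_j)$ for the state at time $j\Delta$. The data are the increments $Y_j=(X_{j+1}-X_j)/\epsilon$, $0\le j<n$. Their Lebesgue density $p_n(Y)$ is an integral over all hidden paths.

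Laplace's method is a standard way of evaluating such integrals. For stochastic volatility models it is used to construct importance samplers [2, 15] and as a substitute for the likelihood [9, 18]. Markussen [10] formulated it for partially observed diffusions as an integral over the driving noise. Thygesen and Kristensen [19, 20] developed discretized versions of that construction. In this paper we ask how far the result is from $p_n(Y)$ when the noise is not small and the observations are many.

We study the following version. A control $\xi=(\xi_0,\dots,\xi_{n-1})\in\mathbb R^{nr}$ generates a path from $v_0$ by

$$v_{j+1}=v_j+\epsilon F_j(v_j)+\epsilon\,\tau(X_j,v_j)\xi_j,\qquad F_j(v)=\epsilon\, b(X_j,v)+\beta(X_j,v)Y_j. \tag{2}$$

Let $e^{-\ell_j(v)}$ be the density at $Y_j$ of the normal law with mean $\epsilon\mu(X_j,v)$ and covariance $\Sigma(X_j,v)$. The energy and the likelihood of the Euler scheme are

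$$E(\xi)=\sum_{j<n}\Big(\tfrac12|\xi_j|^2+\ell_j(v_j)\Big),\qquad p_n^E(Y)=(2\pi)^{-nr/2}\int e^{-E(\xi)}\,d\xi. \tag{3}$$

Fix a closed ball $K\subset\mathbb R^r$, arbitrarily large, with $v_0$ in its interior. Let $\hat\xi$ be a measurably chosen minimizer of $E$ among the controls whose paths stay in $K$, and let $\hat v$ be its path. The Laplace approximation is

$$\hat p_n(Y)=e^{-E(\hat\xi)}\det\big(\nabla^2E(\hat\xi)\big)^{-1/2}, \tag{4}$$

with $\hat p_n=0$ if the Hessian is not positive definite.

As in [10] we integrate over the noise, since the mode of the joint density of the states is biased when $\tau$ varies [20]. Unlike [10] we keep the terms $\frac12\log\det\Sigma$ in the energy. Example 3 shows that without them the minimum energy path can diverge as $n\to\infty$.

A rough count indicates what to expect. The data resolve about $\sqrt n$ separate values of the volatility, each from about $\sqrt n$ observations. Each value contributes a relative error of order $n^{-1/2}$, so the total should be of order one. The problem thus lies on the borderline where the squared effective dimension is comparable to the sample size.

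Conditions under which the error of a high dimensional Laplace approximation vanishes are studied in [6, 13, 16]. Katsevich and Katsevich [7] expand the logarithm of the integral beyond this borderline, under analytic hypotheses on the integrand. Chan and Zhang [1] use a second order correction for state space models in discrete time. To our knowledge, the limit of the error for (1), measured against the likelihood of the diffusion itself, has not been found before.

Our main result, Theorem 3, assumes that (1) is smooth, elliptic and non-explosive, and that $v\mapsto\Sigma(x,v)$ is an injective immersion. On the event that $V$ stays in the interior of $K$, it gives

$$\log\frac{p_n(Y)}{\hat p_n(Y)}=-\int_0^Te(S(t))\,dt+\epsilon\sum_{j<n}h(S_j,Y_j)-\frac12\int_0^T\varrho(S(t))\,dt+o_P(1). \tag{5}$$

Here $e$ is the first anharmonic correction to the ground state energy of a Schrödinger operator whose potential is a Kullback–Leibler divergence. The function $h$ is an explicit Hermite polynomial of order three, and $\varrho$ is its variance. None of them involves the drifts $\mu$ and $b$. The right hand side can be estimated by a single sum over the data, and this gives an approximation of $p_n$ whose relative error tends to zero.

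Section 2 lists the assumptions. In Section 3 we show that $\hat v$ is uniformly within $n^{-1/4}$ of $V$, up to logarithms. This rate, and the Riccati equation behind it, are familiar from the filtering theory of Nelson and Foster [12] and Picard [14]. In Section 4 we add cubic and quartic terms to the backward Riccati recursion of optimal control [11], in the spirit of the expansions of Fleming [3]. Section 5 evaluates the path integral and proves (5). Section 6 treats parameter inference and examples. The appendix compares the diffusion with its Euler scheme.

## 2 Notation and regularity conditions

We assume throughout:

**(A1)** The coefficients in (1) are $C^\infty$, the square matrices $\sigma(s)$ and $\tau(s)$ are invertible for all $s$, and the solution does not explode.

**(A2)** For each $x$, the map $v\mapsto\Sigma(x,v)$ is injective and has an injective derivative.

For $s=(x,v)$ define the Kullback–Leibler divergence

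$$I_s(v')=\tfrac12\operatorname{tr}\big(\Sigma(x,v')^{-1}\Sigma(s)\big)-\tfrac d2+\tfrac12\log\frac{\det\Sigma(x,v')}{\det\Sigma(s)}.$$

By (A2) its Hessian at $v'=v$ is positive definite, and on compact sets

$$c|v'-v|^2\le I_s(v')\le C|v'-v|^2. \tag{6}$$

Let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$, and let $\varphi$ be the standard normal density. Define $\Gamma_{ik,l}$ by $d\langle\Sigma_{ik}(S),X^l\rangle=\Gamma_{ik,l}(S)\,dt$, and put

$$h(s,y)=-\frac14\sum_{i,k,l}\Gamma_{ik,l}(s)\frac{\partial_i\partial_k\partial_l\varphi_{\Sigma(s)}(y)}{\varphi_{\Sigma(s)}(y)},\qquad \varrho(s)=\int h(s,y)^2\varphi_{\Sigma(s)}(y)\,dy. \tag{7}$$

Fix a set $\mathcal S=\{|x|\le R\}\times K_1$ containing $s_0$, where $K_1$ is a closed ball in the interior of $K$. Compose all coefficients with a smooth compactly supported map that is the identity near $\{|x|\le R\}\times K$. We call the result the *bounded model*. It is uniformly elliptic, and its coefficients and all their derivatives are bounded. We work in the bounded model until the proof of Theorem 3, and again in the appendix. Its law is denoted by $P'$ and its likelihood by $p_n'$. Under $P^E$, the law of its Euler scheme, $(Y,\xi)$ has density $(2\pi)^{-nr/2}e^{-E(\xi)}$ and $V$ is the path (2).

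Put $\delta=\epsilon^{1/2}$ and $m=\lceil1/\epsilon\rceil$, so that $n\delta^4=T$ and $m\delta^2\to1$. We write $f\prec g$, or $f=O_\prec(g)$, if $|f|\le C(\log n)^Cg$ for all large $n$. The constant does not depend on the data or on time indices. A *window* is an interval $J=[i,k)$ of at most $m$ indices. We put $|\xi|_J^2=\sum_{j\in J}|\xi_j|^2$, and $A:A'=\operatorname{tr}(A^\top A')$ for matrices.

We use two known results.

**Theorem 1** (Watanabe [21]). *In the bounded model started at $s$, let $q_\epsilon(s,\cdot)$ be the density of the Euler residual $(Z,\xi)$. Here $Z=\sigma(s)^{-1}(Y_0-\epsilon\mu(s))$, and $\xi$ solves (2) for the first step of $V$. There are polynomials $Q_k(s,\cdot)$, with coefficients bounded in $s$, such that for every $N$*

$$\sup_{s,z}\,(1+|z|)^N\Big|q_\epsilon(s,z)-\varphi(z)\Big(1+\sum_{k=1}^{N-1}\epsilon^kQ_k(s,z)\Big)\Big|\le C_N\epsilon^N.$$

The bound is uniform in $s$ because the Sobolev norms and the inverse Malliavin covariance of the residual have moments bounded uniformly in $s$.

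The residual has the form $N_0+\epsilon N_1+O(\epsilon^2)$, where $N_0$ is standard normal and $N_1$ consists of double Itô integrals. Thus $Q_1\varphi=-\operatorname{div}(\varphi\,\mathbb E[N_1\mid N_0=\cdot\,])$, and $Q_1$ is a combination of Hermite monomials of order exactly three. By Itô's formula, the third cumulants of $Y_0$ are $\frac\epsilon2(\Gamma_{ik,l}+\Gamma_{kl,i}+\Gamma_{li,k})+o(\epsilon)$. Consequently

$$\int Q_1(s,z,\xi)\varphi(\xi)\,d\xi=h(s,\sigma(s)z). \tag{8}$$

**Theorem 2** ([5, Section V.4]). *For each $n$ consider two laws of a finite random sequence. Take the Hellinger distance between the two conditional laws of each term given the past. If the sum of the squared distances tends to zero in probability under one of the laws, then the total variation distance between the laws tends to zero.*

## 3 Energy estimates and MAP estimation

Put $M_j=Y_jY_j^\top-\Sigma(S_j)$. We call a sequence $(S_j)_{j\le n}$ *regular* if it starts at $s_0$, stays in $\mathcal S$, and satisfies, for every interval $J=[i,k)$,

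$$\frac{|S_k-S_i|}{\epsilon}+\Big|\sum_{j\in J}M_j\Big|\le|J|^{1/2}\log^5n,\qquad\Big|\sum_{j\in J}M_j\otimes(X_j-X_i)\Big|\le\epsilon|J|\log^5n. \tag{9}$$

In particular $Y_j\prec1$.

The inequalities (9) hold with $P^E$-probability tending to one. Indeed, Gaussian tail bounds give $|S_k-S_i|\le\epsilon|J|^{1/2}\log n$ for all $J$, outside an event of probability $O(e^{-c\log^2n})$. The conditional mean of $M_j$ is $O(\epsilon^2)$. After truncation, the two remaining bounds follow from Azuma's inequality.

In this section and the next a regular sequence is fixed, and all estimates are uniform over such sequences. Let $E_J$ be the part of the sum (3) indexed by $J$. For a path $v$ write $u_j=v_j-V_j$.

**Lemma 1.** *On a window $J=[i,k)$ every path of (2) satisfies*

$$\max_{i\le j\le k}|v_j-v_i|\prec\epsilon|J|^{1/2}(1+|\xi|_J). \tag{10}$$

*Moreover, there is $\Lambda\prec1$ with the following property. For every interval $J$ there is a number $A_J$, independent of the path, such that all paths in $K$ satisfy*

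$$c\big(|\xi|_J^2+|u|_J^2\big)-\Lambda\big(1+|J|\delta^2\big)\le E_J-A_J\le C\big(|\xi|_J^2+|u|_J^2\big)+\Lambda\big(1+|J|\delta^2\big). \tag{11}$$

**Proof.** On a window the total variation of $(X_j,v_j)$ is $\prec1+\delta|\xi|_J$. Summation by parts and (9) bound the partial sums of $\beta(X_j,v_j)(X_{j+1}-X_j)$ by $O_\prec(\epsilon|J|^{1/2}(1+\delta|\xi|_J))$. The other terms of (2) are bounded directly, and (10) follows.

It suffices to prove (11) on a window. With $g=\frac12\Sigma^{-1}$ we have

$$\ell_j(v)=\text{const}_j+I_{S_j}(v)+M_j:g(X_j,v)+O_\prec(\epsilon), \tag{12}$$

and the remainder has the same bound after differentiation in $v$. Put $\bar v_j=v_j-\beta(X_i,v_i)(X_j-X_i)$. By (2) and (10), the total variation of $\bar v$ on $J$ is $\prec\delta(1+|\xi|_J)$. Taylor's formula gives

$$g(X_j,v_j)=g(X_i,\bar v_j)+g_1(\bar v_j)(X_j-X_i)+O_\prec(\delta^2),$$

with $g_1$ bounded and Lipschitz. We sum the first two terms by parts against the two sums in (9), and obtain

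$$\sum_{j\in J}M_j:g(X_j,v_j)=g(S_i):\sum_{j\in J}M_j+O_\prec\big(1+|\xi|_J+|J|^{1/2}|u_i|\big).$$

The first term on the right does not depend on the path. By (9) and (10), $|J|^{1/2}|u_i|\prec1+|\xi|_J+|u|_J$. Now (6), (12) and Young's inequality give (11). $\square$

**Lemma 2.** *Let $J=[i,k)$ be any interval and let $\delta\le\theta\prec\delta$. Endpoints with $|u_i|,|u_k|\le\theta$ can be joined by a path in $K$ such that*

$$|\xi|_J^2+|u|_J^2\le\Lambda\Big(\frac{\theta^2}{\epsilon^2(|J|\wedge m)}+|J|\delta^2\Big), \tag{13}$$

*where $\Lambda\prec1$ does not depend on $\theta$.*

**Proof.** First let $J$ be a window and put $\bar u=|u_i|+|u_k|$. Take

$$v_j=v_i+\beta(X_i,v_i)(X_j-X_i)+(j-i)z,$$

with $z$ chosen to give the required endpoint. Then $|J|\,|z|\prec\bar u+\epsilon|J|^{1/2}$ and $u_j\prec\bar u+\delta$. In particular the path lies in $K$. Solving (2) gives $\xi_j\prec|z|/\epsilon+\bar u+\delta$, and hence

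$$|\xi|_J^2+|u|_J^2\prec1+\frac{\bar u^2}{\epsilon^2|J|}.$$

If $J$ is longer, divide it into windows of length at least $m/3$, put $v=V$ at the interior division points, and add the bounds. $\square$

Define $\lambda_1,\dots,\lambda_n$ by $\hat\xi_j=-\epsilon\,\tau(X_j,\hat v_j)^\top\lambda_{j+1}$, and put

$$U_j(v)=\ell_j(v)+\epsilon\lambda_{j+1}\cdot F_j(v)-\tfrac12\epsilon^2\lambda_{j+1}^\top a(X_j,v)\lambda_{j+1},\qquad D_j(v)=F_j(v)-\epsilon\,a(X_j,v)\lambda_{j+1}.$$

**Proposition 1.** *For a regular sequence, every minimizer satisfies*

$$\hat v_j-V_j\prec\delta,\qquad\lambda_j\prec\delta^{-1}. \tag{14}$$

*For large $n$ it is a critical point of $E$, and*

$$\hat v_{j+1}=\hat v_j+\epsilon D_j(\hat v_j),\qquad\lambda_j=\lambda_{j+1}+\nabla U_j(\hat v_j),\qquad\lambda_n=0, \tag{15}$$

*where the second equation defines $\lambda_0$.*

**Proof.** Let $\hat u=\hat v-V$, and suppose that $|\hat u|\le\theta$ at both endpoints of $J$. Replacing $\hat v$ on $J$ by the path of Lemma 2 cannot lower $E_J$. By (11), the minimizer itself therefore satisfies (13), with a larger $\Lambda\ge1$ that is still independent of $\theta$. If $J$ ends at $n$, no condition is needed at the right endpoint.

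Choose $\theta^2=2\Lambda\delta^2$ and consider a maximal run of indices with $|\hat u_j|>\theta$. Let $i$ be the index before the run, which exists because $\hat u_0=0$. Let $k$ be the index after it, or $k=n$ if there is none. Then $|\hat u|_J^2\ge(|J|-1)\theta^2$ for $J=[i,k)$, and (13) gives

$$|\hat\xi|_J^2+\tfrac12|J|\theta^2\prec\frac{\theta^2}{\epsilon^2(|J|\wedge m)}.$$

Hence $|J|\prec m$, and (9) and (10) show that $\hat u\prec\theta$ on the run. This proves the first bound in (14). In particular $\hat v$ lies in the interior of $K$, and (15) is the first order condition for a minimum.

Now apply (13) on a window $J$ of length $m$, with $\theta\prec\delta$ a bound for $\max|\hat u_j|$. This gives $|\hat\xi|_J\prec1$. Thus $\hat v$ has total variation $\prec1$ on $J$, and $\lambda_{j+1}\prec\delta^{-1}$ for at least one $j\in J$.

By (12), summation by parts and $\nabla I_{S_j}(\hat v_j)\prec\delta$, the partial sums of $\nabla\ell_j(\hat v_j)$ in $J$ are $\prec\delta^{-1}$. Also $\nabla(U_j-\ell_j)(\hat v_j)\prec|\hat\xi_j|$, and the sum of these terms over $J$ is $\prec m^{1/2}$. By (15), $\lambda$ varies by $O_\prec(\delta^{-1})$ on $J$. This proves the second bound. $\square$

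## 4 Structure of the energy near its minimum

We center the functions above at the minimizer:

$$\bar U_j(u)=U_j(\hat v_j+u)-U_j(\hat v_j)-\nabla U_j(\hat v_j)\cdot u,\qquad\bar D_j(u)=D_j(\hat v_j+u)-D_j(\hat v_j).$$

Put $\bar\tau_j(u)=\tau(X_j,\hat v_j+u)$ and $\bar a_j=\bar\tau_j\bar\tau_j^\top$. We abbreviate $\tau_j=\bar\tau_j(0)$, $a_j=\bar a_j(0)$, $D_j'=\nabla\bar D_j(0)$ and $U_j''=\nabla^2\bar U_j(0)$. Introduce the variables

$$w_j=\frac{v_j-\hat v_j}{\delta},\qquad\zeta_j=\xi_j+\epsilon\,\tau(X_j,v_j)^\top\lambda_{j+1}.$$

**Proposition 2.** *The map $\xi\mapsto\zeta$ is a diffeomorphism with unit Jacobian that sends $\hat\xi$ to $0$. We have $w_0=0$ and*

$$w_{j+1}=w_j+\delta\bar D_j(\delta w_j)+\delta\,\bar\tau_j(\delta w_j)\zeta_j, \tag{16}$$

$$E(\xi)-E(\hat\xi)=\sum_{j<n}\Big(\tfrac12|\zeta_j|^2+\bar U_j(\delta w_j)\Big). \tag{17}$$

**Proof.** The map is triangular with identity diagonal blocks, because $v_j$ depends only on earlier controls. Equation (2) reads $v_{j+1}=v_j+\epsilon D_j(v_j)+\epsilon\tau(X_j,v_j)\zeta_j$, which gives (16). Expanding the square gives

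$$\tfrac12|\xi_j|^2+\ell_j(v_j)=\tfrac12|\zeta_j|^2+U_j(v_j)-\lambda_{j+1}\cdot(v_{j+1}-v_j).$$

Subtract the same identity for the minimizer and use (15). The difference is the summand in (17) plus $\delta(\lambda_j\cdot w_j-\lambda_{j+1}\cdot w_{j+1})$, and these additional terms sum to zero. $\square$

### 4.1 The anharmonic constant

Let $\mathbf z=(\Pi,\chi,\omega)$ consist of a symmetric matrix, an odd polynomial of degree at most three, and an even polynomial of degree at most four with $\omega(0)=0$. Associate with it the function

$$\psi(w)=\tfrac12w^\top\Pi w+\delta\chi(w)+\delta^2\omega(w).$$

Given smooth functions $(\bar U,\bar D,\bar a)$ with $\bar U(0)=0$, $\nabla\bar U(0)=0$ and $\bar D(0)=0$, define $\mathcal H_0,\mathcal H_1,\mathcal H_2$ by Taylor expansion in $\delta$:

$$\frac{\bar U(\delta w)}{\delta^2}+\frac{\bar D(\delta w)}{\delta}\cdot\nabla\psi+\tfrac12\bar a(\delta w):\big(\nabla^2\psi-\nabla\psi\nabla\psi^\top\big)=\mathcal H_0+\delta\mathcal H_1+\delta^2\mathcal H_2+O(\delta^3). \tag{18}$$

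The polynomial $\mathcal H_k(w)$ has degree at most $k+2$ and the parity of $k$. Its coefficients are polynomial in $\mathbf z$, and linear in the derivatives of $(\bar U,\bar D,\bar a)$ at $0$.

The *frozen data* at $s=(x,v)$ are $(I_s(v+\cdot),\,0,\,a(x,v+\cdot))$. Write $I_2,I_3,I_4$ for the derivatives of $I_s$ at $v$, and $a',a''$ for those of $a(x,\cdot)$. For these data,

$$\mathcal H_0=\tfrac12w^\top(I_2-\Pi a\Pi)w+\tfrac12\operatorname{tr}(a\Pi),$$

$$\mathcal H_1=\mathcal L\chi+\tfrac16I_3[w^{3}]+\tfrac12a'[w]:(\Pi-\Pi ww^\top\Pi),\qquad\mathcal H_2=\mathcal L\omega+\mathcal G,$$

where $\mathcal L=\frac12a:\nabla^2-(a\Pi w)\cdot\nabla$ and

$$\mathcal G=\tfrac1{24}I_4[w^4]-\tfrac12\nabla\chi^\top a\nabla\chi+\tfrac12a'[w]:\big(\nabla^2\chi-2\nabla\chi\,w^\top\Pi\big)+\tfrac14a''[w^2]:\big(\Pi-\Pi ww^\top\Pi\big).$$

Let $\Pi(s)$ be the positive definite solution of $\Pi a\Pi=I_2$. With this choice, $\mathcal L$ is an Ornstein–Uhlenbeck generator with invariant law $N(0,(2\Pi)^{-1})$. It preserves parity. On polynomials modulo constants it is triangular with respect to degree and has negative eigenvalues. There are therefore unique $\chi$ and $\omega$ for which $\mathcal H_1=0$ and $\mathcal H_2$ is constant. We denote this triple by $\mathbf z(s)$ and the constant by $e(s)$. Thus

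$$e(s)=\int\mathcal G(w)\,\varphi_{(2\Pi(s))^{-1}}(w)\,dw. \tag{19}$$

Equation (18) then says that $\exp(-\psi((v'-v)/\delta))$ is an approximate ground state of

$$-\tfrac12a(x,v'):\nabla_{v'}^2+\epsilon^{-2}I_s(v'),$$

with energy $\operatorname{tr}(a\Pi)/(2\epsilon)+e(s)$. This is the usual semiclassical expansion at the bottom of a well [17]. We need only the algebraic definition (19).

### 4.2 A corrected Riccati recursion

Let $\mathcal H_{k,j}$ be the polynomials (18) for the data $(\bar U_j,\bar D_j,\bar a_j)$ and the triple $\mathbf z_{j+1}$. Starting from $\mathbf z_n=0$, define backwards

$$\begin{aligned}
H_j&=\mathbb I+\epsilon\,\tau_j^\top\Pi_{j+1}\tau_j,\\
\Pi_j&=\epsilon U_j''+(\mathbb I+\epsilon D_j')^\top\big(\Pi_{j+1}-\epsilon\,\Pi_{j+1}\tau_jH_j^{-1}\tau_j^\top\Pi_{j+1}\big)(\mathbb I+\epsilon D_j'),\\
\chi_j&=\chi_{j+1}+\epsilon\mathcal H_{1,j},\qquad e_j=\mathcal H_{2,j}(0),\qquad\omega_j=\omega_{j+1}+\epsilon(\mathcal H_{2,j}-e_j).
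\end{aligned} \tag{20}$$

Let $\psi_j$ be the function associated with $\mathbf z_j=(\Pi_j,\chi_j,\omega_j)$.

**Lemma 3.** *For large $n$ the recursion is well defined, and $\mathbf z_j$ is bounded by a constant. For each $\eta>0$ there is $A$ such that, for large $n$,*

$$|\mathbf z_j-\mathbf z(S_j)|\le\eta\qquad\text{whenever }j\le n-Am.$$

*The propagator $\Psi_{k,i}$ of the recursion $y_{j+1}=y_j+\epsilon(D_j'-a_j\Pi_{j+1})y_j$ satisfies*

$$|\Psi_{k,i}|\le Ce^{-c\epsilon(k-i)},\qquad 0\le i\le k\le n. \tag{21}$$

**Proof.** Say that a sequence $c_j$ *averages* to a function $c(s)$ if $c_j\prec1$ and $\epsilon\sum_{j\in J}(c_j-c(S_j))\prec\delta$ on every window. By (14),

$$U_j=\ell_j+O_\prec(\delta),\qquad D_j=\beta(X_j,\cdot)Y_j+O_\prec(\delta),$$

also after differentiation. Recall that $(X_j,\hat v_j)$ has total variation $\prec1$ on a window. Equations (9) and (12) and summation by parts therefore show that the derivatives of $(\bar U_j,\bar D_j,\bar a_j)$ at $0$ average to those of the frozen data.

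As long as $\mathbf z_{j+1}$ stays in a fixed bounded set, (20) has the form

$$\mathbf z_j=\mathbf z_{j+1}+\epsilon f_j(\mathbf z_{j+1})+O_\prec(\epsilon^2).$$

Here $f_j$ is a polynomial map. Its coefficients average to those of the vector field $f(s,\cdot)$ given, for the frozen data, by

$$\dot\Pi=I_2-\Pi a\Pi,\qquad\dot\chi=\mathcal H_1,\qquad\dot\omega=\mathcal H_2-\mathcal H_2(0). \tag{22}$$

The linearization of (22) at $\mathbf z(s)$ is block triangular with negative eigenvalues. The solution started at zero has

$$a^{1/2}\Pi a^{1/2}=\Omega\tanh(t\Omega),\qquad\Omega=(a^{1/2}I_2a^{1/2})^{1/2}.$$

Its components $\chi$ and $\omega$ solve, successively, linear equations with convergent forcing and with matrices tending to stable limits. Hence this solution converges to $\mathbf z(s)$. By compactness, both the convergence and the local exponential stability are uniform in $s\in\mathcal S$.

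Consider a block of $Am$ steps, with $A$ fixed. On it $S_j$ stays within $O_\prec(\delta)$ of a single point $s$. While $\mathbf z_j$ remains bounded, its total variation on the block is $\prec1$. Summation by parts bounds the partial sums of $\epsilon(f_j(\mathbf z_{j+1})-f(s,\mathbf z_{j+1}))$ by $O_\prec(\delta)$. By Gronwall's inequality for $f(s,\cdot)$, the recursion follows the solution of (22) on the block to within $O_\prec(\delta)$.

For small $\eta$, choose $A$ so that solutions of (22) started at zero, or within $2\eta$ of $\mathbf z(s)$, are within $\eta$ of $\mathbf z(s)$ at time $A$. Solutions of the second kind always stay within $C\eta$ of it. Induction over the blocks proves the first two assertions.

The same summation by parts shows that deleting $D_j'$ changes the propagator over a block of $A'm$ steps by $O_\prec(\delta)$. This propagator is therefore bounded. If $|\Pi_j-\Pi(S_j)|\le\eta$ on the block, it is within $C(A')\eta+o(1)$ of $\exp(-A'a(s)\Pi(s))$. Choosing first $A'$ and then $\eta$, we make its norm at most $\frac12$ on all blocks except a bounded number next to $n$. This gives (21). $\square$

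Let $w'$ be the result of the step (16) from $w$, with $\zeta$ standard normal, and put

$$\mathcal T_j\psi(w)=\bar U_j(\delta w)-\log\mathbb E\big[e^{-\psi(w')};\ |\zeta|\le2\log n\big].$$

**Lemma 4.** *If $L$ is a fixed power of $\log n$, then uniformly for $|w|\le L$,*

$$\mathcal T_j\psi_{j+1}(w)=\psi_j(w)+\tfrac12\log\det H_j+\delta^4e_j+O_\prec(\delta^5).$$

**Proof.** Hold $\psi=\psi_{j+1}$, $\bar\tau=\bar\tau_j(\delta w)$ and $g=\delta^{-1}\bar D_j(\delta w)\prec1$ fixed, and consider

$$t\mapsto-\log\mathbb E\big[\exp\{\psi(w)-\psi(w+t\bar\tau\zeta+t^2g)\};\ |\zeta|\le2\log n\big],\qquad|t|\le\delta.$$

This function is even. Its derivatives up to order six are $\prec1$, because the exponent is $\prec\delta$. The truncation changes Gaussian moments by less than any power of $1/n$. Taylor's formula at $t=0$ and (18) give

$$\mathcal T_j\psi-\psi=\delta^2\big(\mathcal H_{0,j}+\delta\mathcal H_{1,j}+\delta^2\mathcal H_{2,j}\big)+\delta^4\mathcal R+O_\prec(\delta^5),$$

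where $\mathcal R$ is a universal polynomial in $g$, $\bar\tau$ and the derivatives of $\psi$ at $w$.

Repeat the calculation with $\psi$, $\bar\tau$, $g$ and $\bar U_j(u)$ replaced by $\frac12w^\top\Pi_{j+1}w$, $\tau_j$, $D_j'w$ and $\frac12u^\top U_j''u$. This changes $\mathcal R$ by $O_\prec(\delta)$. The integral is now Gaussian, apart from a negligible truncation. Evaluating it gives

$$\tfrac12w^\top(\Pi_j-\Pi_{j+1})w+\tfrac12\log\det H_j=\delta^2\mathcal H_{0,j}+\delta^4\mathcal R+O_\prec(\delta^5).$$

Subtract the two identities and use (20). $\square$

## 5 Path integrals and the exact likelihood

By Proposition 1 we can fix a power $L\ge\log^3n$ of $\log n$ such that $\max_j|V_j-\hat v_j|\le\delta L$ for all regular sequences. Define the tube

$$\mathcal U=\big\{\xi:\ |w_j|\le L\text{ and }|\zeta_j|\le2\log n\text{ for all }j\big\}.$$

It depends only on $Y$. Let $p_n^E(Y;\mathcal U)$ be the integral (3) restricted to $\mathcal U$.

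**Proposition 3.** *For large $n$ the matrix $\nabla^2E(\hat\xi)$ is positive definite for every regular sequence, and uniformly over such sequences*

$$\log\frac{p_n^E(Y;\mathcal U)}{\hat p_n(Y)}=-\Delta\sum_{j<n}e(S_j)+o(1).$$

**Proof.** In the variables $\zeta$, the Hessian of (17) is the quadratic form $\sum(|\zeta_j|^2+\epsilon\,w_j^\top U_j''w_j)$, where $w$ solves the linearization of (16). Completing squares backwards with (20) turns it into

$$\sum_j(\zeta_j+\Xi_jw_j)^\top H_j(\zeta_j+\Xi_jw_j)$$

for certain matrices $\Xi_j$. Since $H_j=\mathbb I+O(\epsilon)$, the form is positive definite. All changes of variables have unit Jacobian, so

$$\det\nabla^2E(\hat\xi)=\prod_{j<n}\det H_j.$$

Let $\tilde P$ be the law of the chain (16) in which, given the past, $\zeta_j$ has density proportional to $\varphi(\zeta)e^{-\psi_{j+1}(w_{j+1})}$ on $|\zeta|\le2\log n$. By (17),

$$e^{E(\hat\xi)}p_n^E(Y;\mathcal U)=\tilde{\mathbb E}\Big[\exp\sum_{j<n}\big(\psi_{j+1}(w_{j+1})-\mathcal T_j\psi_{j+1}(w_j)\big);\ \mathcal U\Big].$$

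Insert Lemma 4. The terms $\psi_j(w_j)$ telescope to zero, because $\psi_0(0)=0$ and $\psi_n=0$. The remainders add up to $O_\prec(\delta)$. Thus

$$\frac{p_n^E(Y;\mathcal U)}{\hat p_n(Y)}=\exp\Big(-\Delta\sum_{j<n}e_j+O_\prec(\delta)\Big)\tilde P(\mathcal U).$$

Evaluating (18) at $w=0$ gives

$$e_j=\tfrac12a_j:\big(\nabla^2\omega_{j+1}-\nabla\chi_{j+1}\nabla\chi_{j+1}^\top\big)(0).$$

The same formula with $a(s)$ and $\mathbf z(s)$ gives $e(s)$. Lemma 3 therefore yields $\Delta\sum|e_j-e(S_j)|\to0$.

It remains to show that $\tilde P(\mathcal U)\to1$. While $|w_j|\le L$, the conditional mean of $\zeta_j$ under $\tilde P$ is $-\delta\tau_j^\top\Pi_{j+1}w_j+O_\prec(\delta^2)$. Hence

$$w_{j+1}=w_j+\epsilon(D_j'-a_j\Pi_{j+1})w_j+\nu_j+O_\prec(\delta^3),$$

with martingale differences $|\nu_j|\le C\delta\log n$. Put $\nu_j=0$ after the first exit from $|w|\le L$. By (21), up to and including that exit,

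$$w_k=\sum_{j<k}\Psi_{k,j+1}\nu_j+O_\prec(\delta).$$

The squared bounds on the terms of this sum add up to at most $C\log^2n$. By Azuma's inequality the sum is at most $\log^2n$ in norm for all $k$, outside an event of probability $O(ne^{-c\log^2n})$. Outside that event no exit occurs. $\square$

The next proposition is proved in the appendix.

**Proposition 4.** *The laws of $(S_j)_{j\le n}$ under $P'$ and $P^E$ are mutually contiguous. There are positive functions $\Lambda_n$ of this sequence, bounded in $L^2(P^E)$, such that under $P^E$*

$$\log\Lambda_n=\epsilon\sum_{j<n}h(S_j,Y_j)-\frac\Delta2\sum_{j<n}\varrho(S_j)+o_P(1),\qquad\frac{p_n'(Y)}{p_n^E(Y)}-\mathbb E[\Lambda_n\mid Y]\xrightarrow{L^1}0.$$

To turn (5) into a statistic we use an estimate of $V_j$ based on the past. For $j<m$ put $\tilde v_j=v_0$. For $j\ge m$ let $\tilde v_j$ minimize

$$\Big|\Sigma(X_j,v)-\frac1m\sum_{j-m\le i<j}Y_iY_i^\top\Big|$$

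over $v\in K$. With $\tilde S_j=(X_j,\tilde v_j)$, define

$$C_n=\sum_{j<n}\Big(\epsilon\,h(\tilde S_j,Y_j)-\Delta\,e(\tilde S_j)-\tfrac12\Delta\,\varrho(\tilde S_j)\Big). \tag{23}$$

**Theorem 3.** *Assume (A1) and (A2), and let $\Omega_K$ be the event that $V$ stays in the interior of $K$ on $[0,T]$. Then (5) holds in probability on $\Omega_K$, with $h$ and $\varrho$ given by (7) and $e$ by (19). On $\Omega_K$ the statistic $C_n$ is bounded in probability, and*

$$\frac{\hat p_n(Y)\,e^{C_n}}{p_n(Y)}\longrightarrow1\quad\text{in probability.}$$

**Proof.** The event $\Omega_K$ is an increasing union of events $G=\{S(t)\in\mathcal S\text{ for all }t\le T\}$. It suffices to work on one of them. On $G$ the original law $P$ agrees with $P'$, and the two models give the same $\hat p_n$ and $C_n$.

*Localization.* Under both $P$ and $P'$, the event $G$ coincides almost surely with

$$\Big\{|X(t)|\le R\text{ and }\tfrac{d}{dt}\langle X\rangle_t\in\Sigma(X(t),K_1)\text{ for all }t\Big\}.$$

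Indeed, a path that leaves $\mathcal S$ visits a point outside $\mathcal S$ where the two models agree, and there the condition fails by (A2). Thus $G$ is determined by the path of $X$.

Polygonal interpolations of the observations converge uniformly to $X$. Hence there are events $G_n\in\sigma(Y)$ with $(P+P')(G\triangle G_n)\to0$. In particular $P(G\mid Y)$ and $P'(G\mid Y)$ tend to one in probability on $G$. Since

$$p_n(Y)P(G\mid Y)=p_n'(Y)P'(G\mid Y),$$

we obtain $p_n/p_n'\to1$ on $G$.

Put $G_n^*=\{S_j\in\mathcal S\text{ for all }j\}$. Its indicator converges pathwise to that of $G$, so contiguity gives $P^E(G_n\triangle G_n^*)\to0$. We now work under $P^E$, where the sequence is regular on $G_n$ outside an event of vanishing probability.

*The Laplace error.* For a regular sequence with $\max|\xi_j|\le\log n$, the true control lies in $\mathcal U$ by (14). Therefore

$$\mathbb E\big[1_{G_n}P^E(\xi\notin\mathcal U\mid Y)\big]=P^E(G_n\cap\{\xi\notin\mathcal U\})\to0.$$

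It follows that $p_n^E(Y;\mathcal U)/p_n^E(Y)\to1$ on $G_n$. Proposition 3 gives, on $G_n$,

$$\log(p_n^E/\hat p_n)=-\Delta\sum_{j<n}e(S_j)+o_P(1). \tag{24}$$

*The discretization error.* For regular sequences, (9) and (A2) give $\tilde v_j-V_j\prec\delta$. Put $r_j=|\tilde v_j-V_j|\wedge1$. The difference $h(\tilde S_j,y)-h(S_j,y)$ is an odd polynomial in $y$. Its coefficients are known at time $j$ and are $O(r_j)$. At $y=Y_j$ it has conditional mean $O(\epsilon r_j)$ and conditional variance $O(r_j^2)$.

Since $\Delta\sum r_j\to0$ on $G_n$, stopping and Chebyshev's inequality show that

$$\epsilon\sum_{j<n}\big(h(\tilde S_j,Y_j)-h(S_j,Y_j)\big)\to0\quad\text{on }G_n. \tag{25}$$

By the same oddness, each of the two sums is separately bounded in $L^2$.

Hence $\Lambda_n1_{G_n}$ differs from a nonnegative function of $Y$ by $o_P(1)$. Truncate both at a large level and use the uniform integrability of $\Lambda_n$. This gives $(\mathbb E[\Lambda_n\mid Y]-\Lambda_n)1_{G_n}\to0$ in $L^1$. As $\log\Lambda_n$ is bounded in probability, Proposition 4 yields, on $G_n$,

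$$\log(p_n'/p_n^E)=\log\Lambda_n+o_P(1). \tag{26}$$

Add (24) and (26) and pass to $P'$ by contiguity. Convergence of the Riemann sums gives (5). By (25) and the consistency of $\tilde v$, its right hand side is $C_n+o_P(1)$. $\square$

## 6 Discussion

Once the minimizer is known, its determinant is given by the first two lines of (20), and the correction by the single sum (23). Both take a number of steps proportional to $n$.

Condition (A2) is essential to the argument. It excludes models in which $V$ enters only through the drift of $X$. We have not treated hypoelliptic models or growing time horizons. We also have not derived the limit law of the maximizer of $\hat p_n$. The statistical consequence below concerns posterior distributions.

### 6.1 Inference for parameters

Let $\Theta$ be a compact cube. Suppose that $\mu,b,\beta,\tau$ are jointly smooth in $(\theta,s)$, that $\sigma$ and $s_0$ do not depend on $\theta$, and that (A1) and (A2) hold for every $\theta\in\Theta$. This is the usual situation when $V$ is the log variance. Let $\theta$ be drawn from an arbitrary prior $\pi$, and let $\mathbb P$ be the joint law of $(\theta,S)$.

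**Theorem 4.** *The total variation distance between the exact posterior of $\theta$ and the law proportional to $\hat p_{n,\theta}(Y)e^{C_n(\theta)}\pi(d\theta)$ tends to zero in $\mathbb P$-probability on $\Omega_K$.*

*Suppose in addition that $\beta$ and $\tau$ depend only on a subvector $\theta'$, and that $\theta'$ is $\mathbb P$-almost surely a measurable function of the path of $X$. Then the same holds without the factor $e^{C_n(\theta)}$.*

**Proof.** Let $\mathbb P'$ and $\mathbb P^E$ be the joint laws for the bounded model and its Euler scheme. The appendix shows that their log likelihood ratio on the grid is bounded in probability under both laws, for each $\theta$. By dominated convergence, the joint laws of $\theta$ and the grid sequence are mutually contiguous. The description of $G$ in terms of $X$ does not involve $\theta$, so we may choose $G_n\in\sigma(Y)$ for $\mathbb P+\mathbb P'$.

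Regularity does not involve $\theta$ either, and all constants in Sections 3 and 4 are uniform over $\Theta$. For regular sequences, Proposition 3 therefore gives

$$\hat p_{n,\theta}(Y)\le C\,p^E_{n,\theta}(Y)\qquad\text{for all }\theta\in\Theta. \tag{27}$$

Every $\theta$-derivative of $h$ is an odd polynomial in $y$ with bounded coefficients. The corresponding sums in (23) are thus bounded in $L^2(\mathbb P^E)$, uniformly over $\Theta$. By Sobolev's inequality and contiguity, the $C^1(\Theta)$ norm of $C_n$ is bounded in probability on $G$.

Write $\tilde p_\theta=\hat p_{n,\theta}e^{C_n(\theta)}$ and $\bar p=\int p_{n,\theta}\,\pi(d\theta)$. For $\eta>0$ let $\mathcal B_n$ be the set of pairs $(\theta,Y)$ for which $G_n$ occurs and $|\tilde p_\theta/p_{n,\theta}-1|>\eta$. Theorem 3 gives $\mathbb P(\mathcal B_n)\to0$. Then $\mathbb P'(\mathcal B_n)\to0$, because the laws agree on $G$, and $\mathbb P^E(\mathcal B_n)\to0$ by contiguity. For regular sequences in $G_n$, (27) gives

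$$\frac1{\bar p}\int|\tilde p_\theta-p_{n,\theta}|\,d\pi\le\eta+\frac1{\bar p}\int1_{\mathcal B_n}p_{n,\theta}\,d\pi+Ce^{\sup|C_n|}\,\frac1{\bar p}\int1_{\mathcal B_n}p^E_{n,\theta}\,d\pi.$$

The two normalized integrals on the right have expectations at most $\mathbb P(\mathcal B_n)$ and $\mathbb P^E(\mathcal B_n)$. This proves the first assertion.

Under the additional assumption there are consistent estimators of $\theta'$ based on $Y$. The exact posterior of $\theta'$ therefore concentrates, and so does the corrected one. The function $C_n$ depends only on $\theta'$, and its $C^1$ norm is bounded in probability. Reweighting the corrected posterior by $e^{-C_n}$ thus changes it by $o_P(1)$ in total variation. $\square$

### 6.2 Examples

For $r=1$ the Gaussian integral (19) is elementary. Rescale $v$ and multiply $I_s$ by a constant so that $a=I_2=1$. Neither operation changes $e$. Then $\chi'(w)=(I_3/6-a'/2)(w^2+1)+a'/2$. Inserting this in (19) and undoing the scaling gives

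$$e=a\Big(\frac{I_4}{32I_2}-\frac{11I_3^2}{288I_2^2}\Big)-\frac{a'I_3}{48I_2}+\frac{(a')^2}{32a}-\frac{a''}{16}. \tag{28}$$

If $d=1$ and $\Sigma=e^v$, then $I_2=-I_3=I_4=\frac12$.

**Example 1.** Consider the log-normal model

$$dX=e^{V/2}dB,\qquad dV=b(V)\,dt+\kappa\big(\rho\,dB+\sqrt{1-\rho^2}\,dW\big),$$

with $b$ affine, $\kappa>0$ and $|\rho|<1$. With $z=ye^{-v/2}$, equations (7) and (28) give

$$e=-\frac{\kappa^2(1-\rho^2)}{144},\qquad h=\frac{\kappa\rho}4(z^3-3z),\qquad\varrho=\frac{3\kappa^2\rho^2}8.$$

Thus, on $\Omega_K$ and with $Z_j=Y_je^{-V_j/2}$,

$$\log\frac{p_n}{\hat p_n}=\frac{\kappa^2(1-\rho^2)T}{144}-\frac{3\kappa^2\rho^2T}{16}+\frac{\kappa\rho\,\epsilon}4\sum_{j<n}(Z_j^3-3Z_j)+o_P(1).$$

For $\rho=0$ the energy is strictly convex, so the ball $K$ can be dropped. The map $\xi\mapsto v$ is then affine, and $\hat p_n$ is the usual Laplace approximation over the log variances. We obtain

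$$\frac{p_n(Y)}{\hat p_n(Y)}\longrightarrow\exp\Big(\frac{\kappa^2T}{144}\Big)\quad\text{in probability.}$$

The uncorrected approximation is therefore not asymptotically exact, even in this simplest case. For general $\rho$, both $\kappa$ and $\rho$ are determined by the quadratic covariations of $X$ and $V=\log(d\langle X\rangle/dt)$. The second part of Theorem 4 applies, so the uncorrected approximation does give the right posterior.

**Example 2.** In the Heston model the variance $e^V$ has diffusion coefficient $\kappa e^{V/2}$ and correlation $\rho$ with $X$, where $|\rho|<1$. Under Feller's condition $V$ does not explode, and Theorem 3 applies. Here $a=\kappa^2(1-\rho^2)e^{-v}$, and

$$e=-\frac{17}{288}\kappa^2(1-\rho^2)e^{-v},\qquad h=\frac{\kappa\rho}4e^{-v/2}(z^3-3z),\qquad\varrho=\frac38\kappa^2\rho^2e^{-v}.$$

**Example 3.** Take $b=0$ and $\rho=0$ in Example 1. The construction of [10] minimizes the Cameron–Martin energy of $(B,W)$ subject to the observations. After minimization over $B$, this energy is

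$$\frac1{2\kappa^2}\int_0^T\dot v(t)^2dt+\frac12\sum_{j<n}Y_j^2\Big(\frac1\Delta\int_{j\Delta}^{(j+1)\Delta}e^{v(t)}dt\Big)^{-1}.$$

A minimizer is almost surely nondecreasing, since otherwise $v_0+\int_0^t|\dot v|$ has lower energy. If a nondecreasing path has $v(t)\le A$ for fixed $t>0$ and $A$, its energy is at least $\frac12e^{-A}\sum_{(j+1)\Delta\le t}Y_j^2$, which is of order $n$. The path $v_0+n^{1/3}t$ has energy $O_P(n^{2/3}\log^2n)$. Hence the minimum energy path tends to infinity in probability at every $t>0$. This is the reason for keeping $\frac12\log\det\Sigma$ in (3).

## A Comparison of the diffusion with its Euler scheme

We prove Proposition 4. For fully observed chains, the role of third moments in comparisons with a diffusion was studied by Konakov, Mammen and Woerner [8]. Here we must show that only the skewness of the observed increments survives when the hidden coordinates are integrated out. We use a coupling with a restoring drift, a device familiar from ergodic theory [4].

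*Contiguity.* On the ball $\mathbb B=\{|z|^2\le10\log n\}$ we have $\varphi\ge c\epsilon^{10}$. Theorem 1 with large $N$ gives

$$q_\epsilon/\varphi=1+\epsilon Q_1+\epsilon^2Q_2+O_\prec(\epsilon^3)\quad\text{on }\mathbb B. \tag{29}$$

Both densities give mass $O_\prec(\epsilon^{10})$ to the complement of $\mathbb B$. Under either law, the log likelihood ratio of the grid sequence is therefore

$$\sum_j\Big(\epsilon Q_1+\epsilon^2\big(Q_2-\tfrac12Q_1^2\big)\Big)+o_P(1),$$

with the polynomials evaluated at the successive residuals. Under either law the conditional mean of $Q_1$ is $O(\epsilon)$, and all conditional moments are bounded. So the log likelihood ratio is bounded in probability under both laws, which implies mutual contiguity.

*An intermediate chain.* Multiply $h(s,y)$ by a smooth even cutoff that equals one for $|y|\le\log n$ and vanishes for $|y|\ge2\log n$. Call the result $h_n$, and put

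$$\Lambda_n=\prod_{j<n}\big(1+\epsilon\,h_n(S_j,Y_j-\epsilon\mu(S_j))\big).$$

For large $n$ the factors are positive. Under $P^E$ each has conditional mean one, because $h_n$ is odd, and conditional second moment $1+O(\epsilon^2)$. Thus $P^h=\Lambda_nP^E$ is a probability law, and $\Lambda_n$ is bounded in $L^2(P^E)$.

Expanding the logarithm gives the formula in Proposition 4. The shift $\epsilon\mu$ may be dropped there, since $\nabla_yh$ has Gaussian mean zero. The density of $Y$ under $P^h$ is $p_n^E\,\mathbb E[\Lambda_n\mid Y]$. It remains to show that the laws of $Y$ under $P^h$ and $P'$ merge in total variation.

By (8), each Hermite monomial in $Q_1-h$ contains at least one coordinate of $\xi$. The Hermite polynomials satisfy $\mathrm{He}_k=(t-\partial_t)\mathrm{He}_{k-1}$. Hence

$$Q_1(s,z,\xi)-h(s,\sigma(s)z)=\xi\cdot\alpha-\operatorname{div}_\xi\alpha,$$

where the components of $\alpha(s,z,\xi)$ are Hermite polynomials of order two with bounded coefficients. In particular $\alpha$ has Gaussian mean zero. Cut $\alpha$ off at $|(z,\xi)|=\log n$ in the same way, and call the result $\alpha_n$.

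The map $(z,\xi)\mapsto(z,\xi+\epsilon\alpha_n(s,z,\xi))$ is a diffeomorphism for large $n$. It carries the density $\varphi\cdot(1+\epsilon h_n)$ to a density that equals $\varphi\cdot(1+\epsilon Q_1+O_\prec(\epsilon^2))$ on $\mathbb B$ and has mass $O_\prec(\epsilon^{10})$ outside. By (29), the squared Hellinger distance between this image and $q_\epsilon(s,\cdot)$ is $O_\prec(\epsilon^4)$.

*The coupling.* Under $P^h$ we construct a second hidden sequence $V'$, with $V_0'=v_0$ and the same observations. Put

$$S_j'=(X_j,V_j'),\qquad\gamma_j=V_j'-V_j,\qquad Z_j'=\sigma(S_j')^{-1}\big(Y_j-\epsilon\mu(S_j')\big).$$

Let $V'$ follow (2) with the control

$$\xi_j'=\eta_j+\epsilon\,\alpha_n(S_j',Z_j',\eta_j),\qquad\eta_j=\xi_j-\tau(S_j')^{-1}\gamma_j.$$

Given the past, the law of $(Z_j',\eta_j)$ is within Hellinger distance $O_\prec(|\gamma_j|)$ of the law with density $\varphi\cdot(1+\epsilon h_n)$ at $S_j'$. Indeed, $\eta_j$ is a shifted standard normal vector independent of $Y_j$, and the conditional law of $Y_j$ has bounded Fisher information with respect to $V_j$.

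This has two consequences. First, the conditional mean of $\alpha_n$ is $O_\prec(|\gamma_j|+\epsilon)$. Second, the squared Hellinger distance between the conditional law of $S_{j+1}'$ and the exact transition law from $S_j'$ is

$$O_\prec\big(|\gamma_j|^2+\epsilon^4\big). \tag{30}$$

The difference of the two hidden sequences satisfies

$$\gamma_{j+1}=(1-\epsilon)\gamma_j+\epsilon\big(F_j(V_j')-F_j(V_j)\big)+\epsilon\big(\tau(S_j')-\tau(S_j)\big)\xi_j+\epsilon^2\tau(S_j')\alpha_n.$$

The conditional mean of $Y_j$ is $O(\epsilon)$. Hence $\gamma_{j+1}$ has conditional mean $(1-\epsilon)\gamma_j+O_\prec(\epsilon^2|\gamma_j|+\epsilon^3)$ and conditional variance $O_\prec(\epsilon^2|\gamma_j|^2+\epsilon^4)$. For large $n$ this gives

$$\mathbb E|\gamma_{j+1}|^2\le(1-\epsilon)\,\mathbb E|\gamma_j|^2+O_\prec(\epsilon^4),$$

so that $\mathbb E|\gamma_j|^2\prec\epsilon^3$. The sum of (30) over $j<n$ therefore has expectation $O_\prec(\epsilon)$.

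The step from $\xi_j$ to $\xi_j'$ is invertible, so $S$ and $S'$ generate the same filtration. By Theorem 2, the law of $(S_j')_{j\le n}$ under $P^h$ merges in total variation with the law of $(S_j)_{j\le n}$ under $P'$. Since $S'$ and $S$ have the same observed coordinates, the laws of $Y$ merge as well. $\square$
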